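\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\e{\mathrm{e}}
\def\dd{\mathrm{d}}
\def\cS{\mathcal{S}}
\def\cU{\mathcal{U}}
\def\cB{\mathcal{B}}

\title{A Superposition Principle for Capacity Expansion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the capacity expansion game of Hubert, Lolas and Sircar, in which producers of unequal size invest irreversibly and interact through the electricity price and the installation cost. For a linear price, we show that the game decouples exactly. A change of variables based on ranks turns both the open-loop finite-player game and its mean field approximation into independent copies of the two-dimensional ODE system of a homogeneous market. This gives the mean field value function and installation threshold in semi-explicit form. It also shows that greater inequality in initial capacities never lowers cumulative output or terminal capacity, and that the mean field approximation asymptotically doubles the effect of inequality on total capacity. In the finite-player game, the decoupling persists under common noise. Finally, among smooth decreasing prices with concave total revenue, we characterize those for which every producer in the finite-player game always installs during a single time interval.
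\end{abstract}

\section{Introduction}

Renewable capacity is owned by producers of very different sizes, from households to national utilities. Size matters for investment, because a new plant lowers the price earned by every plant its owner already has. Since installed capacity cannot be sold back, large producers may stand aside while small ones build. The set of investing producers then changes over time, and the aggregate build-out depends on the whole distribution of ownership.

Hubert, Lolas and Sircar (2025) \cite{HLS}, building on Alasseur, Basei, Bertucci and Cecchin (2023) \cite{ABBC}, propose a finite-horizon game with these features. For many identical producers, they obtain a forward-backward system of two ODEs. Under a profitability assumption, they prove that it has a single installation phase, and they solve it for a linear price. For unequal producers, they pass to a mean field game (MFG) described by Hamilton--Jacobi--Bellman (HJB) and Fokker--Planck (FP) equations with a free boundary. They report that no explicit solution is known in the installation region, even for a linear price, and proceed numerically.

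In \cite{HLS}, the homogeneous system is a simplified case of the heterogeneous one. We ask whether one can go in the other direction: \emph{can the heterogeneous equilibrium be rebuilt from the homogeneous system, and does each producer inherit its single installation phase?}

For a linear price, both answers are positive. Let $F(t,s)$ be the capacity at time $t$ of the homogeneous system started from $s$. With $n$ producers of initial capacities $y_1\le\dots\le y_n$, the total capacity in the open-loop Nash equilibrium is exactly
\begin{equation}\label{eq:intro}
X_t=\sum_{k=1}^n\frac{F(t,s_k)}{k(k+1)},\qquad s_k:=(k+1)y_k+\sum_{j>k}y_j .
\end{equation}
Theorem~\ref{thm:main} gives this formula, the individual trajectories, and their analogues for the MFG. No fixed point over the population remains to be computed. Still for a linear price, we draw three consequences.
\begin{enumerate}[$(i)$]
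\item Beyond an explicit critical horizon, producers in a certain size range first wait and then invest. This corrects \cite[Proposition 4.1]{HLS}, according to which an idle producer stays idle (Corollary~\ref{cor:wait}).
\item A mean-preserving spread of initial capacities never lowers cumulative output or terminal capacity, although it can slow the initial build-out (Theorem~\ref{thm:ineq}).
\item To leading order in $1/n$, the MFG of \cite{HLS} predicts twice the true effect of inequality on total capacity (Theorem~\ref{thm:two}).
\end{enumerate}
For nonlinear prices the copies are coupled, but the change of variables still settles the second question in the finite-player game. Under concave total revenue, installation always takes place on a single interval if and only if, wherever the price exceeds the levelized cost, the price is convex and the margin over that cost has non-decreasing absolute elasticity (Theorem~\ref{thm:window}).

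The closest antecedent of our method is Graewe, Horst and Sircar (2022) \cite{GHS}. In a Cournot MFG with exhaustible resources, they express the exhaustion time of a reserve $x$ through $2x+\varepsilon\int(x\wedge z)\mu(\dd z)$, a mirror image of $s_k$. Here we transform entire state and costate trajectories, with depreciation, adjustment costs, and both entry and exit times. Fu, Hager and Horst (2024) \cite{FHH} study entry and exit times in sign-constrained liquidation games. Rank sums of this kind also underlie the serial cost sharing rules of Moulin and Shenker (1992) \cite{MS} and de Frutos (1998) \cite{dF}.

Capital accumulation games were studied by Fershtman and Muller (1984) \cite{FM}, and alternating phases of investment and inaction by Arrow (1968) \cite{Arrow}. Baldursson (1998) \cite{Bal} and Grenadier (2002) \cite{Gre} relate oligopolistic investment to fictitious planning or competitive problems, and Steg (2012) \cite{Steg} treats unequal initial capital. These three papers use singular controls, without convex adjustment costs. With linear demand, an oligopoly maximizes a single fictitious objective, see Slade (1994) \cite{Slade}, but here that is a constrained problem in dimension $n$; our contribution is its splitting into scalar problems. In the recent models of Kardaras, Pavlis and Zervos (2025) \cite{KPZ} and Campi and Wu (2026) \cite{CW}, the representative producer takes the price as given, so the size effect studied here is absent.

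Section~\ref{sec:model} presents the two games, and Section~\ref{sec:hom} studies the homogeneous system. Section~\ref{sec:het} proves the superposition principle and its consequences. Nonlinear prices are treated in Section~\ref{sec:nonlinear} and common noise in Section~\ref{sec:noise}. Section~\ref{sec:conclusion} concludes.

\section{Model formulation}\label{sec:model}

We keep the parameters of \cite{HLS}, all positive: the horizon $T$, discount rate $r$, depreciation rate $\delta$, production hours $h$, production cost $c$, installation cost $\alpha$ and crowding sensitivity $\beta$. The price $P$ is $C^2$ on $(0,\infty)$ with $P'<0$. We write
\[
\rho:=r+\delta,\qquad \hat c:=c+\rho\alpha/h,
\]
and call $\hat c$ the levelized cost. A capacity evolves as $\dot x_t=-\delta x_t+\nu_t$, where the installation rate $\nu$ is non-negative and square integrable. Initial capacities are non-negative, with positive total.

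\paragraph{The finite game.} There are $n=N+1\ge2$ producers, with initial capacities $y_1\le\dots\le y_n$. With $X=\sum_jx^j$ and $K=\sum_j\nu^j$, producer $i$ maximizes
\begin{equation}\label{eq:payoff}
\int_0^T\e^{-rt}\Big(h\big(P(X_t)-c\big)x^i_t-\nu^i_t(\alpha+\beta K_t)\Big)\dd t .
\end{equation}
Equilibrium means open-loop Nash equilibrium.

\paragraph{The mean field game.} Initial capacities have a law $m_0$ with finite mean $\bar x_0>0$. Given a continuous $\bar\nu\ge0$, let $\dot{\bar x}=-\delta\bar x+\bar\nu$. A producer maximizes \eqref{eq:payoff} with $X$ replaced by $x+N\bar x$ and $K$ by $\nu+N\bar\nu$. In equilibrium, the optimal controls $\nu(y)$, indexed by the initial capacity $y\ge0$, average to $\bar\nu$ under $m_0$. This is the game behind the HJB--FP system of \cite[Section 4]{HLS}. We consider it for the two prices used there, $P(X)=d_1-d_2X$ and $P(X)=p/X$.

\medskip
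In both games, the first-order conditions for the producer starting from $y$ read
\begin{equation}\label{eq:foc}
\begin{gathered}
\dot x_t=-\delta x_t+\nu_t,\quad x_0=y,\qquad
\dot u_t=\rho u_t-h\big(M(x_t,Y_t)-c\big),\quad u_T=0,\\
\kappa\beta\,\nu_t=(u_t-\alpha-\beta K_t)^+,\qquad Y_t=\int x_t\,\dd\mu,\qquad K_t=\int\nu_t\,\dd\mu,
\end{gathered}
\end{equation}
where the integrals run over producers and the data are as follows.
\[
\begin{array}{l|c|c|c|c}
&\mu&\kappa&(Y,K)&M(x,Y)\\ \hline
\text{finite game}&\sum_i\delta_{y_i}&1&(X,K)&P(Y)+xP'(Y)\\
\text{MFG}&Nm_0&2&(N\bar x,N\bar\nu)&P(x+Y)+xP'(x+Y)
\end{array}
\]
Indeed, the gradient of the payoff in the producer's own control is $\e^{-rt}(u-\alpha-\beta K-\kappa\beta\nu)$. The conditions are always necessary. They are sufficient when $XP(X)$ is concave, since then $2P'(X)+xP''(X)\le0$ for $0\le x\le X$, and each payoff is strictly concave in the own control. In the finite game, \eqref{eq:foc} determines $(\nu^i_t)_i$ as a Lipschitz function of $(u^i_t)_i$, so controls are continuous in both games. In all our cases, $M$ is non-increasing in $x$.

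The following lemma, close to \cite[Lemma 4.1]{HLS}, says that ranks are preserved.

\begin{lemma}\label{lem:order}
In any equilibrium, $x_t$ is a non-decreasing function of the initial capacity, and $u_t$ and $\nu_t$ are non-increasing functions of it.
\end{lemma}
\begin{proof}
Let $\Delta$ denote the difference between two producers, with $\Delta x_0\ge0$. Then
\[
\frac{\dd}{\dd t}\big(\e^{-rt}\Delta x\,\Delta u\big)=\e^{-rt}\big(\Delta\nu\,\Delta u-h\,\Delta M\,\Delta x\big),
\]
where $\Delta\nu\Delta u\ge0$ and $\Delta M\Delta x\le0$. Since $\Delta u_T=0$, we get $\Delta x\Delta u\le0$, so $\Delta u\le0$ as long as $\Delta x>0$. If $\Delta x_{t_0}=0$, the product vanishes on $[t_0,T]$. On that interval $\Delta\nu\Delta u=0$, hence $\Delta\nu=0$, and then $\Delta x=\Delta u=0$.
\end{proof}

We may therefore write $x_t(y)$, $u_t(y)$, $\nu_t(y)$ for $y\in E$, where $E=\{y_1,\dots,y_n\}$ in the finite game and $E=\R_+$ in the MFG. The installation sets $\{t:\nu_t(y)>0\}$ shrink as $y$ increases.

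\section{Homogeneous producers}\label{sec:hom}

In this section $P(X)=d_1-d_2X$. Whenever the price is linear we assume $d_1>\hat c$, since otherwise $u<\alpha$ and nobody installs. The homogeneous system of \cite{HLS} is
\begin{equation}\label{eq:hom}
\dot F=-\delta F+\tfrac1\beta(G-\alpha)^+,\quad F(0)=s,\qquad
\dot G=\rho G-h\big(P(F)-c\big),\quad G(T)=0 .
\end{equation}
For a decreasing Lipschitz price and any $s\ge0$, it has a unique solution \cite[Proposition 3.1]{HLS}, which we denote by $F(t,s)$, $G(t,s)$. We need to know how it depends on $s$.

Set $w:=(G-\alpha)/\beta$, $\gamma:=hd_2/\beta$ and $\hat X:=(d_1-\hat c)/d_2$. Then
\begin{equation}\label{eq:w}
\dot F=-\delta F+w^+,\qquad \dot w=\rho w+\gamma(F-\hat X),\qquad w(T)=-\alpha/\beta,
\end{equation}
and eliminating $F$ gives
\begin{equation}\label{eq:w2}
-\ddot w+r\dot w+\rho\delta w+\gamma w^+=\gamma\delta\hat X>0,\qquad \dot w(0)-\rho w(0)=\gamma(s-\hat X).
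\end{equation}
By \eqref{eq:w2}, the zeros of $w(\cdot,s)$ are isolated, and it has no non-positive local minimum in $(0,T)$. Hence the \emph{window}
\[
I(s):=\{t\in[0,T]:w(t,s)>0\}
\]
is an interval, possibly empty. Outside it, $F$ decays at rate $\delta$. Inside it, as in \cite[Proposition 3.2]{HLS}, $F=\gamma\hat X/(\gamma+\rho\delta)+C_1\e^{r_1t}+C_2\e^{r_2t}$, where $r_1,r_2$ are the roots of $\lambda^2-r\lambda=\rho\delta+\gamma$. The solution is thus elementary once the endpoints of the window are known.

\begin{lemma}\label{lem:C1}
$F$ and $G$ are $C^1$ in $s$, with bounded derivatives $F_s$ and $G_s$. Moreover $F_s>0$, and $G_s<0$ for $t<T$.
\end{lemma}
\begin{proof}
Let $\Delta$ denote differences between the solutions started from $s\ne s'$, and write $\Delta(w^+)=\chi\Delta w$ with $\chi(t)\in[0,1]$. The pair $(\Delta F,-\Delta w)$ solves
\[
\dot f=-\delta f-\chi g,\qquad \dot g=\rho g-\gamma f,\qquad g(T)=0 .
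\]
Let $(f^\chi,g^\chi)$ be the solution with $f(T)=1$. In reversed time the off-diagonal coefficients are non-negative, so $f^\chi\ge1$, and $g^\chi>0$ on $[0,T)$. By linearity,
\[
(\Delta F,-\Delta w)/\Delta s=(f^\chi,g^\chi)/f^\chi(0),
\]
which is bounded uniformly in $\chi$. As $(s,s')\to(s_0,s_0)$, we have $\chi\to\mathbf 1_{I(s_0)}$ outside the finitely many zeros of $w(\cdot,s_0)$. The difference quotients therefore converge uniformly in $t$. Since both $s$ and $s'$ were allowed to vary, the derivatives are continuous, and they have the stated signs.
\end{proof}

Next, the function
\[
\varphi(\tau):=h(d_1-\hat c)\int_0^\tau\e^{\rho(\tau-\theta)}\big(1-\e^{-\delta\theta}\big)\dd\theta
\]
increases strictly from $0$ to $\infty$. Define the critical horizon $\tau_*$ by $\varphi(\tau_*)=\alpha$, and let $t_*:=(T-\tau_*)^+$.

\begin{lemma}\label{lem:window}
There is $s_*\in[0,\infty)$ such that $t_*\in I(s)$ for $s<s_*$, and $I(s)=\emptyset$ for $s\ge s_*$. If $T>\tau_*$, then $s_*=\hat X\e^{\delta t_*}$, and $w(0,s)<0$ for $s$ near $s_*$.
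\end{lemma}
\begin{proof}
The backward equation in \eqref{eq:w} is equivalent to
\begin{equation}\label{eq:wint}
\beta\e^{\rho(T-t)}w(t)=-\alpha+hd_2\int_t^T\e^{\rho(T-\theta)}\big(\hat X-F(\theta)\big)\dd\theta .
\end{equation}
The right-hand side equals $\varphi(T-t)-\alpha$ when $F(\theta)=\hat X\e^{-\delta(\theta-t)}$.

Suppose $T>\tau_*$. Take $F(t)=\hat X\e^{\delta(t_*-t)}$ and define $w$ by \eqref{eq:wint}. Then $w(t_*)=0$, and the derivative of $\e^{-\rho t}w$ has the sign of $F-\hat X$. Hence $w<0$ except at $t_*$, and this pair solves \eqref{eq:w} from $s_*=\hat X\e^{\delta t_*}$. The claims follow from Lemma~\ref{lem:C1}.

Suppose $T\le\tau_*$. If $I(s)$ is non-empty and does not contain $0$, its left endpoint $t$ satisfies $w(t)=0\le\dot w(t)$, so $F(t)\ge\hat X$. Then $F(\theta)>\hat X\e^{-\delta(\theta-t)}$ for $\theta>t$, and \eqref{eq:wint} gives $0<\varphi(T-t)-\alpha\le0$, which is absurd. So $I(s)\ne\emptyset$ if and only if $w(0,s)>0$. Finally, $w(0,\cdot)$ is decreasing, and it is negative for large $s$ by \eqref{eq:wint}.
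\end{proof}

\begin{lemma}\label{lem:concave}
$G(t,\cdot)$ is concave for every $t$, and $G(0,\cdot)$ is strictly concave on $[0,s_*]$.
\end{lemma}
\begin{proof}
Let $s<s'$, let $\bar w$ be the average of $w(\cdot,s)$ and $w(\cdot,s')$, and put $g:=w(\cdot,\frac{s+s'}2)-\bar w$. By \eqref{eq:w2}, for some $\chi(t)\in[0,1]$,
\[
-\ddot g+r\dot g+(\rho\delta+\gamma\chi)g=j:=\gamma\Big(\frac{w(\cdot,s)^++w(\cdot,s')^+}2-\bar w^+\Big)\ge0,
\]
with $\dot g(0)=\rho g(0)$ and $g(T)=0$. The equation excludes a negative interior minimum, and the boundary conditions exclude one at the endpoints. Thus $g\ge0$, which proves concavity.

If $g(0)=0$, then $\dot g(0)=0$ and $\dot g(t)\le rg(t)+(\rho\delta+\gamma)\int_0^tg$. Gronwall's lemma gives $g\equiv0$, hence $j\equiv0$. But if $s<s_*$, then $w(\cdot,s')<0<w(\cdot,s)$ just before the right endpoint of $I(s)$, and $j>0$ there. So $g(0)>0$ in this case.
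\end{proof}

\section{Heterogeneous producers}\label{sec:het}

\subsection{Connection to the homogeneous system}

We return to a general price. Let $\cB$ be the Banach space of Borel functions on $E$ with finite norm $\sup_y|f(y)|/(1+y)$. We use one transform for capacities and another for costates:
\[
\cS f(y):=\kappa f(y)+\int f(y\vee z)\,\mu(\dd z),\qquad
\cU f(y):=f(y)+\frac1\kappa\int\big(f(y)-f(y\wedge z)\big)\mu(\dd z).
\]
The first involves only producers at least as large as $y$, and the second only producers at most as large. The transformed initial capacity is
\[
\sigma(y):=\kappa y+\int(y\vee z)\,\mu(\dd z),\qquad y\ge0,
\]
so that $\sigma(0)=Y_0$ and $\sigma'(y)=\kappa+\mu([0,y])$ almost everywhere. The key fact is part $(iii)$ below: the two transforms remove the crowding term from inside the positive part.

\begin{lemma}\label{lem:key}
\begin{enumerate}[$(i)$]
\item $\cU1=1$, and $\cU\big(\kappa f+\int f\dd\mu\big)=\cS f$ for all $f\in\cB$.
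\item $\cS$ and $\cU$ are bounded operators on $\cB$ with bounded inverses.
\item Let $v,\nu\in\cB$, with $v$ non-increasing. Then
\[
\kappa\nu=\Big(v-\int\nu\,\dd\mu\Big)^+\quad\Longleftrightarrow\quad\cS\nu=(\cU v)^+ .
\]
When these hold, $\nu(y)>0$ if and only if $\cU v(y)>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part $(i)$ follows from $f(y)+f(z)=f(y\wedge z)+f(y\vee z)$.

For $(ii)$, boundedness holds because $\mu$ has finite mass $|\mu|$ and finite first moment. Write $\cS=a(\mathrm{Id}+\mathcal V)$, where $a(y)=\kappa+\mu([0,y])$ and $\mathcal Vf(y)=a(y)^{-1}\int_{(y,\infty)}f\dd\mu$. The iterates of $\mathcal V$ are integrals over strictly ordered tuples, so $\|\mathcal V^{k+1}\|\le C(|\mu|/\kappa)^k/k!$. The Neumann series therefore inverts $\cS$. Since $f\mapsto\kappa f+\int f\dd\mu$ is invertible, so is $\cU$, by $(i)$.

For $(iii)$, assume the left-hand equation and let $K=\int\nu\dd\mu$. Write $v=\kappa\nu+K-\eta$ with $\eta=(K-v)^+$. The functions $\nu$ and $\eta$ are non-negative, $\nu$ is non-increasing, $\eta$ is non-decreasing, and $\nu\eta=0$. By $(i)$, $\cU v=\cS\nu-\cU\eta$.

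If $\nu(y)>0$, then $\eta$ vanishes up to $y$, so $\cU v(y)=\cS\nu(y)>0$. If $\nu(y)=0$, then $\nu$ vanishes from $y$ on, so $\cS\nu(y)=0$ and $\cU v(y)=-\cU\eta(y)\le0$. This proves the right-hand equation and the last claim.

Conversely, the scalar equation $\kappa K=\int(v-K)^+\dd\mu$ has a solution by the intermediate value theorem. So the left-hand equation has a solution $\nu'$, and $\cS\nu'=(\cU v)^+$. Injectivity of $\cS$ gives $\nu=\nu'$.
\end{proof}

\begin{proposition}\label{prop:layer}
In any equilibrium and for any $y\in E$, the functions $S_t:=\cS x_t(y)$ and $U_t:=\cU u_t(y)$ satisfy
\begin{equation}\label{eq:layer}
\dot S=-\delta S+\tfrac1\beta(U-\alpha)^+,\quad S_0=\sigma(y),\qquad
\dot U=\rho U-h(\Psi-c),\quad U_T=0,
\end{equation}
where $\Psi_t:=\cU[M(x_t(\cdot),Y_t)](y)$. Moreover, $\nu_t(y)>0$ if and only if $U_t>\alpha$. In the finite game,
\begin{equation}\label{eq:tangent}
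\Psi=P(X)+P'(X)(S-X).
\end{equation}
For a linear price, $\Psi=P(S)$ in both games.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:order}, $\nu_t(y)\le\nu_t(\min E)$, so $\nu_t$, $x_t$ and $u_t$ are bounded in $\cB$. Apply $\cS$ and $\cU$ to the integrated forms of the two ODEs in \eqref{eq:foc}, using Fubini's theorem. Lemma~\ref{lem:key}$(iii)$ applies to $v=(u_t-\alpha)/\beta$, which is non-increasing, and gives \eqref{eq:layer} and the sign condition. In the finite game $\cU x=\cS x-X$ by Lemma~\ref{lem:key}$(i)$, which gives \eqref{eq:tangent}. For a linear price, $M(x,Y)=d_1-d_2(\kappa x+Y)$, and the same identity gives $\Psi=d_1-d_2S$.
\end{proof}

\subsection{Linear price function}

For the rest of Section~\ref{sec:het}, the price is linear, so \eqref{eq:layer} is exactly the homogeneous system \eqref{eq:hom}. Let $H(t,s):=F(t,s)-s\e^{-\delta t}$. It vanishes for $s\ge s_*$, so the integrands in the integrals to infinity below have bounded support.

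\begin{theorem}[Superposition]\label{thm:main}
For a linear price, each of the two games has exactly one equilibrium. It is determined by $\cS x_t=F(t,\sigma)$ and $\cU u_t=G(t,\sigma)$, and the producer starting from $y$ installs exactly on the interval $I(\sigma(y))$. Explicitly,
\begin{align}
x_t(y)&=y\e^{-\delta t}-\int_y^\infty H_s(t,\sigma(z))\dd z,&
u_t(y)&=G(t,Y_0)+\kappa\int_0^yG_s(t,\sigma(z))\dd z,\label{eq:xu}\\
Y_t&=F(t,Y_0)+\kappa\int_0^\infty H_s(t,\sigma(z))\dd z,&
K_t&=w^+(t,Y_0)+\kappa\int_0^\infty (w^+)_s(t,\sigma(z))\dd z.\label{eq:YK}
\end{align}
In the finite game, the total capacity is given by \eqref{eq:intro}, and
\begin{equation}\label{eq:xk}
x^k_t=\frac{F(t,s_k)}{k+1}-\sum_{j>k}\frac{F(t,s_j)}{j(j+1)} .
\end{equation}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:layer} and uniqueness for \eqref{eq:hom}, any equilibrium satisfies $\cS x_t=F(t,\sigma)$ and $\cU u_t=G(t,\sigma)$, and has the stated installation sets. Since $\cS$ is injective, there is at most one.

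For existence, work on $E=\R_+$ in both games. This is harmless in the finite game, as restriction to $\{y_1,\dots,y_n\}$ commutes with $\cS$ and $\cU$. Define
\[
x_t:=\cS^{-1}F(t,\sigma),\qquad u_t:=\cU^{-1}G(t,\sigma),\qquad\nu_t:=\cS^{-1}w^+(t,\sigma),
\]
and let $Y_t$ and $K_t$ be the $\mu$-integrals of $x_t$ and $\nu_t$. Since $F$ and $G$ grow at most linearly in $s$, \eqref{eq:hom} holds as an ODE in $\cB$. Applying the inverses and Lemma~\ref{lem:key}$(i)$ gives the two ODEs in \eqref{eq:foc}, with their boundary conditions.

For Lipschitz $f$, Fubini's theorem gives $(\cS f)'=\sigma'f'$ and $(\cU f)'=\sigma'f'/\kappa$ almost everywhere. Hence the image under $\cS$ of the first expression in \eqref{eq:xu} has the same derivative as $F(t,\sigma)$, and the two agree for large $y$. The image under $\cU$ of the second has the same derivative as $G(t,\sigma)$, and the two agree at $y=0$. This proves \eqref{eq:xu}. In the same way, $\nu_t(y)=-\int_y^\infty(w^+)_s(t,\sigma(z))\dd z$. The identity $\cS f(0)=\kappa f(0)+\int f\dd\mu$ then gives \eqref{eq:YK}.

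By \eqref{eq:xu} and Lemma~\ref{lem:C1}, $u_t$ is non-increasing. Lemma~\ref{lem:key}$(iii)$ now yields $\kappa\beta\nu_t=(u_t-\alpha-\beta K_t)^+$. Thus \eqref{eq:foc} holds, and we have an equilibrium.

In the finite game, $\sigma(y_k)=s_k$. With $R_k:=\sum_{j>k}x^j_t$, we have $F(t,s_k)=(k+1)x^k_t+R_k$, that is,
\[
\frac{F(t,s_k)}{k(k+1)}=\frac{R_{k-1}}k-\frac{R_k}{k+1}.
\]
Summing gives \eqref{eq:intro} and \eqref{eq:xk}.
\end{proof}

In the MFG, the distribution $m_t$ of capacities is the image of $m_0$ under $x_t(\cdot)$. To describe the value function $V$, let $\Gamma(t,s)$ be the initial costate of \eqref{eq:hom} run on $[t,T]$ from capacity $s$, and set
\[
\sigma_t(x):=2x+N\int(x\vee z)\,m_t(\dd z),\qquad \hat S(t):=\inf\{s\ge0:\Gamma(t,s)\le\alpha\}.
\]
Neither $\Gamma$ nor $\hat S$ depends on $N$ or $m_0$.

\begin{corollary}\label{cor:V}
In the MFG with a linear price, the installation region is $\{(t,x):\sigma_t(x)<\hat S(t)\}$, and
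\[
\frac{\partial V}{\partial x}(t,x)=\Gamma(t,N\bar x_t)+2\int_0^x\Gamma_s(t,\sigma_t(z))\dd z,\qquad x>0 .
\]
For large $x$, $V(t,x)$ is the payoff from never installing, which fixes the constant of integration.
\end{corollary}
\begin{proof}
The equilibrium restricted to $[t,T]$ is the equilibrium of the game started from $m_t$, so Theorem~\ref{thm:main} applies to it. It remains to identify $\partial V/\partial x$ with the initial costate. The function $V(t,\cdot)$ is concave, since the payoff is jointly concave in the initial state and the control. It lies above the smooth payoff obtained by freezing the control that is optimal at $x$, with equality at $x$. It is therefore differentiable at $x$ with the same derivative as that payoff, and this derivative is the costate.
\end{proof}

Combining Theorem~\ref{thm:main} with Lemma~\ref{lem:window} gives the timing of investment directly.

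\begin{corollary}\label{cor:wait}
For a linear price, every producer who ever installs is installing at time $t_*=(T-\tau_*)^+$. In particular, if $T\le\tau_*$, nobody waits before installing. If $T>\tau_*$, there is $s_0<s_*=\hat X\e^{\delta t_*}$ such that every producer with $s_0<\sigma(y)<s_*$ is idle on an initial time interval and installs later.
\end{corollary}

Proposition 4.1 of \cite{HLS} identifies $V$, throughout the non-installation region, with the payoff from never installing. Restarting the game shows that, for a linear price, this is correct when $t\ge T-\tau_*$. It fails at $t=0$ whenever $T>\tau_*$ and $Y_0<s_*$: an interval of initial capacities is then idle, although its unique optimal controls are not zero. Such producers let their capacity depreciate until investment becomes worthwhile. For the calibration in \cite[Section 4.3.1]{HLS}, $\tau_*\approx5.2$ years and $\hat X\approx40.6$\,GW, against an initial total of $30$\,GW. The formula is thus valid for their horizon $T=5$, but not for $T=10$.

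\subsection{Effect of inequality}

Without the constraint $\nu\ge0$, the function $F$ would be affine in $s$, and total capacity would depend on the initial capacities only through their number and their sum. With the constraint, we can sign the effect of their dispersion. Recall that $\tilde\mu$ is a mean-preserving spread of $\mu$ if $\int f\dd\mu\le\int f\dd\tilde\mu$ for all convex $f$.

\begin{theorem}\label{thm:ineq}
Consider either game with a linear price, and let $\tilde\mu$ be a mean-preserving spread of $\mu$.
\begin{enumerate}[$(i)$]
\item For every $t$, $J(t):=\int_t^T\e^{-\rho\theta}(\tilde Y_\theta-Y_\theta)\dd\theta\ge0$. Consequently $\tilde Y_T\ge Y_T$ and $\int_0^T\tilde Y_t\dd t\ge\int_0^TY_t\dd t$.
\item Suppose that $\tilde\mu\ne\mu$, that the support of $\tilde\mu$ has a largest point $\bar y$, and that this producer installs at time $0$ in the market $\tilde\mu$. Then $\tilde K_0<K_0$, so $\tilde Y_t<Y_t$ for small $t>0$.
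\end{enumerate}
\end{theorem}
\begin{proof}
The two measures have the same mass and first moment, and $\sigma\le\tilde\sigma$ because $z\mapsto y\vee z$ is convex. By \eqref{eq:YK},
\begin{equation}\label{eq:diff}
\tilde Y_t-Y_t=\kappa\int_0^\infty\big(F_s(t,\tilde\sigma(z))-F_s(t,\sigma(z))\big)\dd z .
\end{equation}
From \eqref{eq:hom}, $\e^{-\rho t}G_s(t,s)=-hd_2\int_t^T\e^{-\rho\theta}F_s(\theta,s)\dd\theta$. Therefore
\begin{equation}\label{eq:J}
hd_2\,\e^{\rho t}J(t)=\kappa\int_0^\infty\big(G_s(t,\sigma(z))-G_s(t,\tilde\sigma(z))\big)\dd z,
\end{equation}
which is non-negative by Lemma~\ref{lem:concave}. Dividing by $T-t$ and letting $t\to T$ gives $\tilde Y_T\ge Y_T$. Integration by parts gives $\int_0^T(\tilde Y_t-Y_t)\dd t=J(0)+\rho\int_0^T\e^{\rho t}J(t)\dd t\ge0$.

For $(ii)$, when $z\ge\bar y$ we have $(\kappa+|\mu|)z\le\sigma(z)\le\tilde\sigma(z)=(\kappa+|\mu|)z$, so $\sigma=\tilde\sigma$ there. By assumption $w(0,\cdot)>0$ on $[0,\tilde\sigma(\bar y)]$, and it is strictly concave on this interval by Lemma~\ref{lem:concave}. Also $\sigma\ne\tilde\sigma$, since $\sigma'$ determines $\mu$. Hence \eqref{eq:YK} gives
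\[
\tilde K_0-K_0=\kappa\int_0^{\bar y}\big(w_s(0,\tilde\sigma(z))-w_s(0,\sigma(z))\big)\dd z<0 .\qedhere
\]
\end{proof}

Large producers cannot shed capacity, so an unequal market is committed to more output later on. Producers anticipate the lower prices that this brings. When all of them are investing at the outset, their total initial response is to build more slowly.

\subsection{Accuracy of the mean field approximation}

The replacement of a sum by $x+N\bar x$ comes from Li, Reppen and Sircar (2024) \cite{LRS}; \cite{HLS} also refers to a separate analysis of its error, which we have not seen. In the present model, the two exact solutions can be compared directly.

Fix $X_0>0$. For each $n$, take initial capacities with sum $X_0$, and suppose that the empirical law $\pi_n$ of $(ny_i)_i$ converges weakly to the law of a random variable $\xi$ with mean $X_0$. Let $X^n$ be the total capacity in the finite game. Let $X^{n,\mathrm{mf}}=n\bar x$ be the total in the MFG with $N=n-1$ and $m_0=\frac1n\sum_i\delta_{y_i}$. Let $X^{n,\mathrm{eq}}$ be the total in the finite game in which everybody starts from $X_0/n$.

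\begin{theorem}\label{thm:two}
For a linear price and every $t\in[0,T]$, as $n\to\infty$,
\[
n\big(X^n_t-X^{n,\mathrm{eq}}_t\big)\longrightarrow A_t,\qquad
n\big(X^{n,\mathrm{mf}}_t-X^{n,\mathrm{eq}}_t\big)\longrightarrow2A_t,
\]
where $A_t:=\int_0^\infty\big(F_s(t,\E[\zeta\vee\xi])-F_s(t,\zeta\vee X_0)\big)\dd\zeta$. If $X_0<s_*$ and $\xi$ is not constant, then $\int_0^T\e^{-\rho t}A_t\,\dd t>0$.
\end{theorem}
\begin{proof}
In both games $\kappa+|\mu|=n+1$. With equal initial capacities, both therefore give each producer the capacity $F\big(t,\frac{n+1}nX_0\big)/(n+1)$, so $X^{n,\mathrm{eq}}$ is also the mean field total for equal capacities.

In each game, apply \eqref{eq:diff} to the unequal and equal markets, and substitute $z=\zeta/n$. For the unequal market,
\[
\sigma(\zeta/n)=\frac{\kappa\zeta}n+\frac{|\mu|}n\Big(X_0+\int(\zeta-a)^+\pi_n(\dd a)\Big)\longrightarrow\E[\zeta\vee\xi],
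\]
and for the equal market the limit is $\zeta\vee X_0$. In both, $\sigma(\zeta/n)\ge\zeta$, so the integrand vanishes for $\zeta\ge s_*$. By Lemma~\ref{lem:C1} and dominated convergence, $n$ times the difference of the aggregates $Y_t$ tends to $\kappa A_t$. This gives both limits, since $n\bar x=(n/N)Y$ in the MFG.

Finally, $\E[\zeta\vee\xi]\ge\zeta\vee X_0$, with strict inequality near $\zeta=X_0$ if $\xi$ is not constant. The computation \eqref{eq:J} at $t=0$ and the strict concavity in Lemma~\ref{lem:concave} give the last claim.
\end{proof}

To leading order, the error of the heterogeneous MFG in total capacity is thus $A_t/n$. It has the same size as the error $-A_t/n$ made by treating the $n$ producers as equal.

\section{Nonlinear price functions}\label{sec:nonlinear}

\subsection{A criterion for a single installation window}

In the finite game, \eqref{eq:tangent} says that each transformed pair $(S,U)$ faces the tangent to $P$ at the current total capacity. The relevant condition on the price turns out to be the following:
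\begin{equation}\tag{C}\label{eq:C}
\text{on }\{X>0:P(X)>\hat c\},\quad P\text{ is convex and }\ \frac{-XP'(X)}{P(X)-\hat c}\ \text{ is non-decreasing.}
\end{equation}
The second requirement is Marshall's second law of demand, applied to the margin $P-\hat c$.

\begin{theorem}\label{thm:window}
Fix $\hat c>0$ and $P\in C^2((0,\infty))$ with $P'<0$. Consider all finite games with this price and this levelized cost.
\begin{enumerate}[$(i)$]
\item If \eqref{eq:C} holds, then in every equilibrium of every such game, each producer's installation set is an interval, possibly empty.
\item If \eqref{eq:C} fails and $XP(X)$ is concave, then there is such a game which has an equilibrium, and in every equilibrium of which some producer installs, stops for a positive length of time, and installs again.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:C} holds for $d_1-d_2X$, for $d_1-d_2\log X$, and for $pX^{-a}$ with $a>0$. Part $(ii)$ applies to $d_1-d_2X^2$ with $d_1>\hat c$. It also applies to the convex price $X^{-1}+X^{-1/2}$, for which the ratio in \eqref{eq:C} decreases near $0$.

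The proof uses the following invariance property.

\begin{lemma}\label{lem:cone}
Let $W$ and $D$ be absolutely continuous on $[t_1,t_2]$, with $\dot W=\rho W+aD$ and $\dot D\le C(W^++|D|)$ almost everywhere, where $0\le a(t)\le C$. If $W\le0$ and $D\le0$ at $t_1$, the same holds on $[t_1,t_2]$.
\end{lemma}
\begin{proof}
The derivative of $W^++D^+$ is at most $(\rho+2C)(W^++D^+)$, and Gronwall's lemma applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Let $Q:=P-\hat c$, and let $Z(X):=X-Q(X)/P'(X)$ be the point where the tangent to $Q$ at $X$ vanishes. We have $Z'=QP''/(P')^2$, and where $Q>0$, the quantity $Z/X-1$ is the reciprocal of the ratio in \eqref{eq:C}. Hence \eqref{eq:C} is equivalent to
\begin{equation}\label{eq:Z}
Z'\ge0\quad\text{and}\quad Z-XZ'\ge0\qquad\text{on }\{Q>0\}.
\end{equation}
For a given producer $y$, set $W:=U-\alpha$ and $D:=S-Z(X)$. Proposition~\ref{prop:layer} and $\dot X=K-\delta X$ give
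\begin{equation}\label{eq:WD}
\dot W=\rho W+h|P'(X)|D,\qquad
\dot D=-\delta D+\cS\nu(y)-\big[Z'(X)K+\delta\big(Z(X)-XZ'(X)\big)\big],
\end{equation}
with $\cS\nu(y)=W^+/\beta$.

\medskip\noindent\emph{Part $(i)$.} Suppose $W(t_0)>0$, and let $t_1$ be the first zero of $W$ after $t_0$, which exists since $W(T)=-\alpha$. It suffices to show $W\le0$ on $[t_1,T]$. As $\dot W(t_1)\le0$, we have $D(t_1)\le0$.

The producer has installed before $t_1$, so $S-X=\cU x_t(y)\ge x_t(y)>0$ for $t\ge t_1$. At such times, $D\le0$ implies $Z(X)>X$, that is, $Q(X)>0$. In particular $Q(X_{t_1})>0$. If $Q(X)$ had a first zero $t_2\in(t_1,T]$, the bracket in \eqref{eq:WD} would be non-negative on $[t_1,t_2)$. Lemma~\ref{lem:cone} would give $D(t_2)\le0$, hence $Q(X_{t_2})>0$, a contradiction. The bracket is therefore non-negative on $[t_1,T]$, and Lemma~\ref{lem:cone} gives $W\le0$ there.

\medskip\noindent\emph{Part $(ii)$.} We first build the example for myopic producers, and then transfer it to a game with a large discount rate.

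\emph{Step 1: stopping.} Consider the forward system
\begin{equation}\label{eq:myopic}
\dot x^j=-\delta x^j+\nu^j,\qquad \nu^j=\big(v^j(x)-K\big)^+,\qquad v^j(x):=Q(X)+x^jP'(X),
\end{equation}
with $K=\sum_j\nu^j$. Its vector field is locally Lipschitz on $\{X>0\}$ and symmetric in the producers, so it preserves their order. Solutions are global, since $X_t\ge X_0\e^{-\delta t}$ and $0\le\nu^j\le Q(X)^+$. Here $\cU v=-|P'(X)|D$, so Lemma~\ref{lem:key} gives $\cS\nu=|P'(X)|(-D)^+$. With this value of $\cS\nu$, the second equation in \eqref{eq:WD} still holds.

Choose $X_0$ with $Q(X_0)>0$ at which one of the inequalities \eqref{eq:Z} fails. Take $n\ge3$ so large that
\[
y:=\frac{Z(X_0)-X_0}{n-1}<\frac{X_0}2,\qquad q:=Q(X_0)+\frac{X_0P'(X_0)}n>0 .
\]
Start $n-2$ producers from $0$, one from $y$ and one from $X_0-y$. We follow the producer starting from $y$. For this producer $S_0=X_0+(n-1)y$, so $D(0)=0$.

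The initial rate $K_0$ does not depend on $\delta$, and it is positive because $Q(X_0)>0$. We can therefore choose $\delta>0$ so that the bracket in \eqref{eq:WD} is negative at time $0$: take it small if $Z'(X_0)<0$, and large otherwise. Then $\dot D(0)>0$, so $D(t_1)>0$ for some $t_1>0$. Now move a small amount of initial capacity from this producer to the largest one. By continuous dependence, the new solution has $D(0)<0<D(t_1)$.

\emph{Step 2: resuming.} We claim that $D(t_2)<0$ for some $t_2>t_1$. Otherwise $\dot S=-\delta S$ after $t_1$, and $X\le S\to0$. The average of the $v^j$ is $(1-\frac1n)Q(X)+\frac1n(XQ(X))'$. This is non-increasing in $X$, hence at least $q$ when $X\le X_0$. Since $K\ge\nu^j\ge v^j-K$ for all $j$, we get $K\ge q/2$ for large times, which contradicts $X\to0$.

\emph{Step 3: the game.} Keep $n$, $\delta$ and the initial capacities. For $\rho>\delta$, set
\[
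T=t_2+1,\quad r=\rho-\delta,\quad h=1,\quad c=\hat c/2,\quad\alpha=\hat c/(2\rho),\quad\beta=1/\rho .
\]
The levelized cost is $\hat c$. The conditions \eqref{eq:foc} become $\nu^j=(v^j_\rho-K)^+$, where
\begin{equation}\label{eq:vrho}
v^j_\rho(t):=\frac{u^j_t-\alpha}\beta=\rho\int_t^T\e^{-\rho(\theta-t)}v^j(x_\theta)\dd\theta-\frac{\hat c}2\e^{-\rho(T-t)} .
\end{equation}
For any admissible controls, $v^j_\rho\le L:=Q(X_0\e^{-\delta T})$. Consider the map which sends controls to capacities, then to $v_\rho$, then to the solution of $\nu^j=(v^j_\rho-\sum_i\nu^i)^+$. It maps $C([0,T];[0,L]^n)$ continuously into a uniformly Lipschitz subset of itself. Schauder's theorem gives a fixed point, which is an equilibrium because $XP(X)$ is concave.

In every equilibrium $0\le\nu^j\le L$. So $x$ stays in a compact subset of $\{X>0\}$ and is Lipschitz in time, uniformly in $\rho$. By \eqref{eq:vrho}, $v^j_\rho(t)=v^j(x_t)+O(1/\rho)$ on $[0,t_2]$. Gronwall's lemma shows that $x$ is within $O(1/\rho)$ of the solution of \eqref{eq:myopic} on $[0,t_2]$, uniformly over equilibria. Hence $W/\beta=\cU v_\rho$ converges uniformly on $[0,t_2]$ to the function $-|P'(X)|D$ of the myopic system. For large $\rho$, $W$ is therefore positive at $0$, negative near $t_1$, and positive at $t_2$.
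\end{proof}

\subsection{Inverse price function}

In the MFG, $\Psi$ is no longer given by a tangent line. The single window property nevertheless holds for the second price function of \cite{HLS}.

\begin{proposition}\label{prop:inverse}
In every equilibrium of the MFG with $P(X)=p/X$, each producer's installation set is an interval, possibly empty.
\end{proposition}
\begin{proof}
Fix $y$. The function $M(x,Y)=pY/(x+Y)^2$ is homogeneous of degree $-1$, so $\dot M=\delta M+M_x\nu+M_YK$ along each trajectory. Its derivatives are bounded, since $Y_t\ge Y_0\e^{-\delta T}$. Apply $\cU$, and note that $\int_{[y,\infty)}\nu\dd\mu\le N\nu(y)$. For some constant $C$, this gives
\[
\dot\Psi\ge\delta\Psi-C\nu(y)+\int_{[0,y)}\Big(\cU[M_Y](y)-\tfrac12M_x(x(z),Y)\Big)\nu(z)\,\mu(\dd z).
\]
We claim that the integrand is non-negative. Put $\xi(z)=x(z)/Y$, $\xi=\xi(y)$ and $\psi(a)=(a-1)/(a+1)^3$. At producer $z$ we have $M_Y=pY^{-2}\psi(\xi(z))$ and $-\frac12M_x=pY^{-2}(1+\xi(z))^{-3}$. Since $\xi(z)\le\xi$ for $z<y$, the expression in parentheses is at least $pY^{-2}$ times
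\[
\frac{\xi}{(1+\xi)^3}+\frac12\int\Big(\psi(\xi)-\psi\big(\xi\wedge\xi(z')\big)\Big)\mu(\dd z').
\]
If $\xi\le1$, this is non-negative because $\psi$ increases on $[0,1]$. If $\xi>1$, then $\psi(\xi)>0$, and the inequality $\psi(a)\le(a-1)/8$, valid for all $a\ge0$, gives
\[
\int\psi\big(\xi\wedge\xi(z')\big)\mu(\dd z')\le\frac18\int\big(\xi(z')-1\big)\mu(\dd z')=\frac{1-N}8\le0 .
\]
This proves the claim.

Let $W=U-\alpha$ and $D=\hat c-\Psi$. Since $2\nu(y)\le\cS\nu(y)=W^+/\beta$, we obtain $\dot W=\rho W+hD$ and $\dot D\le\delta|D|+CW^+/(2\beta)$. At the first zero of $W$ after a time when it is positive, $\dot W\le0$ and so $D\le0$. By Lemma~\ref{lem:cone}, $W\le0$ from then on.
\end{proof}

\section{Production intermittency}\label{sec:noise}

Lemma~\ref{lem:key} concerns a single instant, so it remains available under randomness that preserves ranks. Consider the finite game on a filtered probability space satisfying the usual conditions, with
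\[
\dd x^i_t=(-\delta x^i_t+\nu^i_t)\dd t+\vartheta x^i_t\dd B_t,\qquad P_t(X)=d_1(t)-d_2X .
\]
Here $B$ is a Brownian motion common to all producers, $\vartheta$ is a constant, and $d_1$ is any progressively measurable square-integrable process. These can represent regional weather and random demand. Controls are non-negative, progressively measurable and square integrable, and producers maximize the expectation of \eqref{eq:payoff}.

Let $F(\cdot,s)$ now denote the optimal state, started from $s$ and with the same dynamics, in the scalar problem
\begin{equation}\label{eq:planner}
\sup_{\nu\ge0}\ \E\int_0^T\e^{-rt}\Big(h\big(d_1(t)-c\big)F_t-\frac{hd_2}2F_t^2-\alpha\nu_t-\frac\beta2\nu_t^2\Big)\dd t .
\end{equation}
The objective is continuous and strongly concave, so the optimizer exists and is unique.

\begin{proposition}\label{prop:noise}
This stochastic game has a unique open-loop equilibrium, and it is given almost surely by \eqref{eq:intro} and \eqref{eq:xk}.
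\end{proposition}
\begin{proof}
Let $\Lambda_t=\exp(\vartheta B_t-(\delta+\vartheta^2/2)t)$. A capacity starting from $y$ equals $y\Lambda+\mathcal L\nu$, where $(\mathcal L\nu)_t=\Lambda_t\int_0^t\Lambda_\theta^{-1}\nu_\theta\dd\theta$. The operator $\mathcal L$ is bounded on the progressive processes in $L^2(\e^{-rt}\dd t\otimes\dd\mathbb P)$. It preserves positivity, and hence so does its adjoint $\mathcal L^*$. By concavity, equilibria are characterized by
\[
\beta\nu^i=(u^i-\alpha-\beta K)^+,\qquad u^i=h\mathcal L^*\big(d_1-c-d_2(X+x^i)\big),
\]
and the optimizer of \eqref{eq:planner} by $\beta\nu=(G-\alpha)^+$, where $G=h\mathcal L^*(d_1-c-d_2F)$.

Compare either two producers in an equilibrium or two solutions of \eqref{eq:planner}. Denote the differences of states, costates and controls by $\Delta x$, $\Delta u$, $\Delta\nu$, with $\Delta x_0\ge0$. In both cases $\Delta u=-hd_2\mathcal L^*\Delta x$ and $\Delta\nu\Delta u\ge0$. Let $\tau$ be the first zero of $\Delta x$, or $T$ if there is none. Then $\mathbf 1_{t>\tau}\Delta x=\mathcal L(\mathbf 1_{t>\tau}\Delta\nu)$, and so
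\[
0\le\langle\mathbf 1_{t>\tau}\Delta\nu,\Delta u\rangle=-hd_2\,\|\mathbf 1_{t>\tau}\Delta x\|^2 .
\]
Thus $\Delta x\ge0$, and therefore $\Delta u\le0$.

The transforms $\cS$ and $\cU$ are constant matrices here, so they commute with $\mathcal L$ and $\mathcal L^*$. By Lemma~\ref{lem:key}, applied at almost every $(t,\omega)$, they send any equilibrium to the solutions of \eqref{eq:planner} started from the $s_k$.

Conversely, define $x$, $u$ and $\nu$ by applying the inverse transforms to those solutions. Then
\[
(k+1)(u^{k+1}-u^k)=G(\cdot,s_{k+1})-G(\cdot,s_k)\le0,
\]
so Lemma~\ref{lem:key} gives the equilibrium conditions. The inversion formulas are those of Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For a linear price, the homogeneous system of \cite{HLS} contains the whole heterogeneous model. Once it has been solved as a function of its initial capacity, the equilibrium for any number of producers and any distribution of ownership follows from a finite sum or a single integral. For nonlinear prices, the same change of variables identifies when a producer in the finite game can have more than one installation phase.

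Our arguments concern open-loop equilibria and rely on the preservation of ranks. They do not cover the idiosyncratic noise of \cite[Section 5]{HLS}, under which producers overtake one another, or arbitrary differences in costs. We also leave open the analogue of Theorem~\ref{thm:window} for the MFG with a general price, and whether Theorem~\ref{thm:ineq} extends beyond linear prices.

\end{document}
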